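\documentclass[aps,12pt,amsmath,amssymb,tightenlines]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DTC}{\operatorname{DTC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}
\title{A Trilemma for the Multiscale Law of Requisite Variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A complexity profile distributes the information in a system over scales. Three laws are asked of it. Its area should equal the sum of the entropies of the components (conservation). A system should have at least as much complexity, at every scale, as any environment that it matches (requisite variety). On a superposition of independent, possibly overlapping blocks, it should count each block at the block's own size (calibration). We prove that, for finite-valued random variables and every sufficiently large number of components, no profile obeys all three laws, however it depends on the joint distribution. The obstruction is a quantized two-level Gaussian hierarchy. We then show that any two of the laws can hold exactly, with the third retained up to universal constants: conservation within a factor $e$, requisite variety within a factor $2$ in scale and in amount, or calibration of cumulative area within a factor $1-1/e$. All three laws can hold for at most three components, and on systems that are uniform on a subgroup of a product of finite abelian groups.
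\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Ashby's law of requisite variety says that a regulator needs at least as many distinct responses as its environment demands~\cite{ashby}. The law counts responses without regard to their size. Yet a thousand agents acting separately cannot always do what a thousand agents acting together can. Bar-Yam therefore proposed that variety be compared scale by scale, by means of a \emph{complexity profile}~\cite{variety,profile}.

Allen, Stacey and Bar-Yam~\cite{asb} gave this program an information-theoretic foundation. They studied two indices of structure, the complexity profile and the marginal utility of information (MUI). Both obey a conservation law, which expresses the tradeoff between freedom at small scales and coordination at large ones, and the two agree, up to reflection, on systems of disjoint independent blocks. The authors argued that such a theory should supply a multiscale form of Ashby's law. The original profile does not supply one in general, because multivariate information can be negative.

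The best result so far is due to Siegenfeld and Bar-Yam~\cite{sby}. They stated the multiscale law precisely and constructed profiles that obey both it and the conservation law. Their profiles depend on a chosen sequence of partitions, and can report information at scale three in a system built only from independent pairs. It is natural to ask whether some other definition has both laws and also assigns blocks their correct scales.

We show that none does, once the number of components is large. No assumption is made about the form of the profile. It need not be additive, symmetric or computable, and it need not be a function of the entropies of subsets. The proof considers the least amount of global information required to generate a system when sources shared by at most $k$ components come for free. The three laws would force these amounts, summed over $k$, to be at least the conserved total. We exhibit a system for which the sum is strictly smaller.

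We also determine what survives. For each pair of laws we construct a profile that obeys the pair exactly and a version of the third law with constants independent of the number of components and of their alphabets. None of the three profiles involves a choice of partition.

Section~\ref{sec:systems} defines systems and matching, and Section~\ref{sec:laws} states the impossibility theorem. Section~\ref{sec:cost} explains the obstruction. Section~\ref{sec:indices} presents the three profiles, and Section~\ref{sec:special} gives two classes of systems on which the laws are compatible. Section~\ref{sec:discussion} discusses consequences and related work. Proofs are in the appendices.

\subsection{List of key concepts}

\begin{itemize}
\item \emph{Matching:} A system matches an environment if each of its components determines the corresponding component of the environment.
\item \emph{Superposition of blocks:} A system built from independent sources, each copied to some set of components. The size of that set is the scale of the source.
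\item \emph{Coordination cost:} The information that must be broadcast to all components in order to generate a system, given free sources up to a certain scale.
\item \emph{Screening:} A description screens a system at scale $s$ if any further information about the system has utility at most $s$ per unit.
\end{itemize}

\section{Systems}
\label{sec:systems}

\subsection{Definitions}

A \emph{system} is a family $X=(X_a)_{a\in A}$ of $N=|A|$ jointly distributed finite-valued random variables, called components. Each component has unit scale. We write $X_V=(X_a)_{a\in V}$, and $H$ denotes Shannon entropy with natural logarithms. The total scale-weighted information of~\cite{asb}, and its conditional version, are
\begin{equation}
S(X)=\sum_{a\in A}H(X_a),\qquad S(X|d)=\sum_{a\in A}H(X_a|d).
\end{equation}
Following~\cite{sby}, we say that $X$ \emph{matches} $Y$ if $Y_a$ is a function of $X_a$ for every $a$.

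The \emph{superposition} of independent systems $X$ and $X'$ has components $(X_a,X'_a)$. A \emph{block} on a nonempty set $T\subset A$ is a system whose components in $T$ all equal one random variable $\xi_T$, the others being constant. A \emph{superposition of blocks} therefore has the form $B_a=(\xi_T)_{T\ni a}$, with independent sources $\xi_T$. Its information at scales above $s$ is
\begin{equation}
b_B(s)=\sum_{|T|>s}H(\xi_T).
\end{equation}
Apart from the convention at integer $s$, this is the value of the original complexity profile on $B$.

\subsection{Simple examples}

Let $\xi_1,\xi_2,\xi_3$ be independent fair bits.
\begin{itemize}
\item The \emph{parity system} $(\xi_1,\xi_2,\xi_1\oplus\xi_2)$ matches $(\xi_1,\xi_2,0)$. At scale three the original profile gives the first system $-1$ bit and the second $0$. It thus violates requisite variety.
\item The \emph{triangle} $\big((\xi_1,\xi_2),(\xi_2,\xi_3),(\xi_3,\xi_1)\big)$ is a superposition of three blocks of size two. At scales $1,2,3$ the original profile gives it $3,3,0$ bits. Each partition profile of~\cite{sby} gives it $3,2,1$ bits.
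\end{itemize}

\section{Three Laws for a Complexity Profile}
\label{sec:laws}

A \emph{profile} on $N$ components assigns to each system $X$ a measurable function $C_X:(0,\infty)\to[0,\infty)$ that depends only on the joint distribution of $X$. Profiles indexed by integers are included as step functions. We consider three laws.
\begin{enumerate}
\item \emph{Conservation:} $\int_0^\infty C_X(s)\,ds=S(X)$.
\item \emph{Requisite variety:} If $X$ matches $Y$, then $C_X(s)\ge C_Y(s)$ for all $s$.
\item \emph{Calibration:} $C_B=b_B$ for every superposition of blocks $B$.
\end{enumerate}
The first two are the requirements of~\cite{sby}. The third gives the scale axis its meaning. Without some such condition one could put all of $S(X)$ at the smallest scale. Calibration holds automatically for any profile that is correct on a single block and additive under superposition.

\begin{theorem}
\label{thm:main}
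There are $\kappa>1$ and $N_0$ such that, for every $N\ge N_0$, no profile on $N$ components satisfies conservation, requisite variety and
\begin{equation}
\label{eq:loose}
C_B(s)\le \kappa\, b_B(s/\kappa)\quad\text{for all $s$ and all superpositions of blocks $B$.}
\end{equation}
In particular, the three laws are incompatible for $N\ge N_0$.
\end{theorem}

Thus the conflict persists if we ask only for an upper bound on blocks, and allow a small relative error in both scale and amount. The theorem also applies to profiles defined on the general information functions of~\cite{asb}, since these include Shannon entropy.

\section{The Cost of Coordination}
\label{sec:cost}

\subsection{A necessary inequality}

\begin{defn}
A \emph{$k$-local model} of $Y$ is a representation
\[
Y_a=f_a\big(d,(\xi_T)_{T\ni a,\;|T|\le k}\big),\qquad a\in A,
\]
where $d$ and the $\xi_T$ are independent Euclidean random vectors and the $f_a$ are measurable. The \emph{coordination cost} $W_Y(k)$ is the infimum of $I(d;Y)$ over such models.
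\end{defn}

Here $W_Y(0)=H(Y)$, and $W_Y(1)$ is the multivariate form of Wyner's common information~\cite{wyner}. Many independent copies of $Y$ can be approximately matched by a superposition of blocks having about $W_Y(k)$ units of information per copy above scale $k$. This bounds the profile of the copies at every scale, and yields the following result (Appendix~\ref{app:necessary}).

\begin{theorem}
\label{thm:necessary}
Suppose that a profile on $N$ components satisfies conservation, requisite variety and Eq.~\eqref{eq:loose} for some $\kappa\ge1$. Then every system $Y$ of $N$ components satisfies
\begin{equation}
S(Y)\le\kappa^2\sum_{k=0}^{N-1}W_Y(k).
\end{equation}
\end{theorem}

\subsection{A two-level hierarchy}

Take two groups of $m\ge2$ components each. All components receive a common signal, the first group also receives a second signal, and each component has its own noise. All of these are independent standard Gaussians. Writing $j(a)\in\{1,2\}$ for the group of $a$, we have
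\begin{equation}
\label{eq:hierarchy}
X_a=Z_{j(a)}+\nu_a,\qquad Z\sim\mathcal N(0,K_0),\qquad
K_0=\begin{pmatrix}2&1\\1&1\end{pmatrix},
\end{equation}
where the $\nu_a$ are the noises. We will quantize the components at the end.

Write $\preceq$ for the positive semidefinite order. For $0\prec K\preceq K_0$, split $Z=d+Z'$ into independent centered Gaussians with covariances $K_0-K$ and $K$. Define
\begin{equation}
r(K)=\frac12\log\frac{\det K_0}{\det K},\qquad
J(K)=\frac12\sum_{j=1}^2\log(1+K_{jj}).
\end{equation}
Then $r(K)=I(d;Z)$ bounds the cost of broadcasting $d$. The quantity $mJ(K_0)$ is, to leading order in $m$, the total correlation of $X$. Let $D=D(K)$ be the diagonal matrix with entries $1+K_{jj}$, and let $\lambda(K)$ be the largest eigenvalue of $D^{-1/2}KD^{-1/2}$. This eigenvalue controls the scale of what remains after the broadcast.

\begin{lemma}
\label{lem:local}
If $\lambda(K)\le1$, the Gaussian family $(Z'_{j(a)}+\nu_a)_{a\in A}$ can be generated from independent sources, each shared by at most $m\lambda(K)+4$ components.
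\end{lemma}

The coordination cost at scale about $mt$ is therefore at most
\begin{equation}
\rho(t)=\inf\{r(K):0\prec K\preceq K_0,\ \lambda(K)\le t\}.
\end{equation}
The matrix $D(K_0)-K_0$ is positive semidefinite and singular. Hence $\lambda(K_0)=1$, and $\rho(t)=0$ for $t\ge1$. The central step is that these costs add up to too little.

\begin{lemma}
\label{lem:strict}
$\displaystyle\int_0^1\rho(t)\,dt<J(K_0)$.
\end{lemma}

The reason is as follows. The matrices that minimize $t\,r+J$ trace the best tradeoff between information and utility. They satisfy $\lambda\le t$, and their costs integrate to at most $J(K_0)$. For $\frac12<t<1$, each of them describes a single linear combination of $Z_1$ and $Z_2$. Because the two groups are correlated and unequal, a slightly different combination brings the system down to the same scale at strictly lower cost.

Quantizing the hierarchy gives the system we need. The proofs are in Appendix~\ref{app:hierarchy}.

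\begin{theorem}
\label{thm:deficit}
There are $\epsilon>0$, $N_0$ and a finite alphabet such that, for every $N\ge N_0$, some nonconstant system $Y$ of $N$ components on that alphabet satisfies
\begin{equation}
\sum_{k=0}^{N-1}W_Y(k)\le(1-\epsilon)\,S(Y).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:necessary} and~\ref{thm:deficit} on choosing $\kappa>1$ with $\kappa^2(1-\epsilon)<1$.

\section{Three Indices of Structure}
\label{sec:indices}

We now show that each law can be weakened so as to save the other two. The results of this section hold for every $N$ and all finite alphabets.

\subsection{Descriptor profile and screening profile}

A \emph{descriptor} of $X$ will mean a finite-valued random variable $d$ jointly distributed with $X$. As in~\cite{asb}, its utility is $\sum_aI(d;X_a)$ and its cost is $I(d;X)$. Pricing information at $s$ per unit, define
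\begin{equation}
\Psi_X(s)=\min_d\big[s\,I(d;X)+S(X|d)\big].
\end{equation}
This concave function describes supporting hyperplanes of the Gray--Wyner region~\cite{graywyner}. We call its right derivative $G_X(s)$ the \emph{descriptor profile}. It is the amount of information whose marginal utility exceeds $s$. In other words, $G$ is the reflected MUI, computed over actual random variables in place of the linear program of~\cite{asb}.

We say that $d$ \emph{screens $X$ at scale $s$} if
\begin{equation}
\label{eq:screen}
\sum_aI(d';X_a|d)\le s\,I(d';X|d)
\end{equation}
for every finite-valued $d'$ jointly distributed with $(X,d)$. The \emph{screening profile} $R_X(s)$ is the infimum of $I(d;X)$ over descriptors that screen $X$ at scale $s$.

\begin{theorem}
\label{thm:GR}
\leavevmode
\begin{enumerate}
\item[(a)] The screening profile satisfies requisite variety and calibration, and
\begin{equation}
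S(X)/e\le\int_0^\infty R_X(s)\,ds\le S(X).
\end{equation}
\item[(b)] The descriptor profile satisfies conservation and calibration. If $X$ matches $Y$, then
\begin{equation}
G_Y(t)\le\frac{t}{t-s}\,G_X(s)\qquad\text{for all }0<s<t.
\end{equation}
In particular, $G_X(s)\ge\frac12G_Y(2s)$ at every scale.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:GR}.

\subsection{Sampling profile}

Han's dual total correlation~\cite{han} of a set $V$ of components is
\begin{equation}
\DTC(X_V)=H(X_V)-\sum_{a\in V}H(X_a|X_{V\setminus a}).
\end{equation}
Let $V_p$ be a random subset of $A$ containing each component independently with probability $p$. The \emph{sampling profile} is
\begin{equation}
E_X(s)=\begin{cases}H(X)&0<s<1,\\ \Ex\,\DTC(X_{V_{1/s}})&s\ge1,\end{cases}
\end{equation}
where the expectation is over the subset. It measures the information that is still shared when only one component in $s$ is kept.

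\begin{theorem}
\label{thm:E}
The sampling profile satisfies conservation and requisite variety. For every superposition of blocks $B$ and every $s>0$,
\begin{equation}
\Big(1-\frac1e\Big)\int_0^s b_B\le\int_0^sE_B\le\int_0^s b_B.
\end{equation}
\end{theorem}

Among additive profiles built from entropies, this choice is canonical. Call a profile, defined for all $N$, \emph{entropic} if it depends only on the numbers $H(X_V)$, is additive under superposition, and is unchanged by relabeling components or appending constant ones. The sampling profile is entropic.

\begin{theorem}
\label{thm:unique}
Let $C$ be an entropic profile satisfying conservation and requisite variety. For every Borel set $\Omega$ of scales there is a measurable function $w_\Omega:(0,\infty)\to[0,1]$ such that
\begin{equation}
\int_\Omega C_X(s)\,ds=\int_0^\infty w_\Omega(s)E_X(s)\,ds\qquad\text{for all systems }X.
\end{equation}
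Hence $E_X\ge E_Y$ implies $C_X\ge C_Y$ almost everywhere.
\end{theorem}

So if any such profile detects a mismatch between a system and its environment on some band of scales, the sampling profile also detects one. Both theorems are proved in Appendix~\ref{app:E}.

\section{Special Classes of Systems}
\label{sec:special}

\subsection{Group systems}

A \emph{group system} is one that is uniformly distributed on a subgroup of a product $\prod_a\Gamma_a$ of finite abelian groups. Linear codes over finite fields are group systems, and so are all four running examples of~\cite{asb}.

\begin{theorem}
\label{thm:group}
Every group system has $G_X=R_X$. Hence $G$ satisfies all three laws on the class consisting of all group systems and all superpositions of blocks, with arbitrary matching maps allowed.
\end{theorem}

For instance, the parity system has two bits of information at every scale below $3/2$ and none above.

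\subsection{Systems of at most three components}

\begin{theorem}
\label{thm:three}
For $N\le3$, the profile $C_X(s)=\Psi_X(\lfloor s\rfloor+1)-\Psi_X(\lfloor s\rfloor)$ satisfies all three laws on all systems.
\end{theorem}

These two theorems are proved in Appendix~\ref{app:special}.

\section{Discussion}
\label{sec:discussion}

\subsection{Negative information}

The known failures of the complexity profile come from negative information, of which parity is the standard example. Parity also underlies the inconsistency theorem of Rauh \emph{et al.}\ for partial information decomposition~\cite{rauh}. For profiles that depend only on entropies, it gives a short argument here as well. The triangle has the same entropies as parity superposed with a block of size three~\cite{james}, and only the latter system matches such a block.

Theorems~\ref{thm:group} and~\ref{thm:three} show that no argument of this kind can prove Theorem~\ref{thm:main}. A profile that uses the joint distribution can accommodate all linear constraints. The obstruction that remains comes from positively correlated noisy signals.

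\subsection{Common causes}

Steudel and Ay~\cite[Theorem 7]{steudel} proved that, if $Y$ is generated by independent sources each reaching at most $k$ components, then
\begin{equation}
\label{eq:SA}
\sum_aI(d';Y_a)\le k\,I(d';Y)\qquad\text{for every }d'.
\end{equation}
The global signal of a $k$-local model, which may be taken finite-valued (Appendix~\ref{app:necessary}), therefore screens $Y$ at every scale $s\ge k$. Thus $R_Y(s)\le W_Y(\lfloor s\rfloor)$. Since $R_Y(s)=0$ for $s\ge N$, Theorem~\ref{thm:GR} gives
\begin{equation}
\label{eq:lower}
\sum_{k=0}^{N-1}W_Y(k)\ge S(Y)/e
\end{equation}
for every system. The deficit in Theorem~\ref{thm:deficit} is never more than a constant factor.

\subsection{Nested descriptions}

The renormalization group obtains each large-scale description by coarsening a finer one, and it is the model for the program of~\cite{asb}. Suppose that $d_k$ is the global signal of a $k$-local model of $Y$ for $0\le k\le N$, that $d_{k+1}$ is a function of $d_k$, and that $d_N$ is constant. Applying Eq.~\eqref{eq:SA} conditionally on $d_{k+1}$ gives
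\[
S(Y|d_{k+1})-S(Y|d_k)\le(k+1)\big[I(d_k;Y)-I(d_{k+1};Y)\big].
\]
Summing over $k$ yields $S(Y)\le\sum_{k<N}I(d_k;Y)$. So a nested family always pays the full conserved amount, and the signals behind Theorem~\ref{thm:deficit} cannot be nested. This is akin to the failure of successive refinement in source coding~\cite{equitz}.

\subsection{Limitations}

We have not computed $\kappa$, $\epsilon$ or $N_0$. The least $N$ for which the laws conflict is at least four, and is otherwise unknown. The best constant in Eq.~\eqref{eq:lower} lies in $[1/e,1)$. We do not know whether Eq.~\eqref{eq:loose} becomes compatible with the other two laws for some large $\kappa$ independent of $N$. Finally, Theorem~\ref{thm:main} uses overlapping blocks. It makes no claim about profiles calibrated only on disjoint ones.

\section{Conclusion}

For general systems of many components, no assignment of information to scales is at once conserved, subject to Ashby's law at each scale, and correct on superpositions of blocks. An application must choose which law to weaken. The screening profile weakens conservation, the descriptor profile weakens requisite variety, and the sampling profile blurs the scale of a block. In each case the loss is controlled by constants that do not depend on the system.

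\appendix

\section{The Necessary Inequality}
\label{app:necessary}

We use the soft covering lemma~\cite{wyner}, in the form given in~\cite[Lemma IV.1]{cuff}. Let $(d,Y)$ be finite-valued, let $\gamma>I(d;Y)$, and let $Y^n$ denote $n$ independent copies of $Y$. Then there are lists of $\lceil e^{n\gamma}\rceil$ words of length $n$ with the following property. If a uniformly chosen word of the list is sent through the memoryless channel $P_{Y|d}$, the total variation distance between the output law and the law of $Y^n$ tends to zero as $n\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
For integers $k\ge0$ put $F_k(X)=\int_{\kappa k}^{\kappa(k+1)}C_X(s)\,ds$. Since $b_B$ is constant on $[k,k+1)$, Eq.~\eqref{eq:loose} gives
\begin{equation}
\label{eq:Fblock}
F_k(B)\le\kappa^2\,b_B(k).
\end{equation}
Every $X$ is matched by the block on $A$ with source $X$. So $F_k=0$ for $k\ge N$, and $S=\sum_{k<N}F_k$.

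Let $Y$ and $Y'$ be jointly distributed systems and put $X_a=(Y_a,Y'_a)$. By requisite variety, $C_Y\le C_X$ and $C_X-C_{Y'}\ge0$. By conservation, the latter function has integral $\sum_aH(Y_a|Y'_a)$. Hence
\begin{equation}
\label{eq:lip}
F_k(Y)\le F_k(Y')+\sum_aH(Y_a|Y'_a).
\end{equation}

Now fix $k<N$ and a $k$-local model of $Y$. Let $P_z$ be the law of $Y$ when $d=z$. The mean of the bounded finite-dimensional vector $(P_d,H(P_d))$ lies in the convex hull of its range. We may therefore replace the law of $d$ by a finitely supported law without changing the law of $Y$ or the value of $I(d;Y)$.

Take $\gamma>I(d;Y)$ and apply soft covering. Let $M$ be the uniform index of the word, and realize the channel using $n$ independent copies $\xi_T^n$ of each source. The output is a system $Y'$ in which $Y'_a$ is a function of $M$ and $(\xi^n_T)_{T\ni a}$.

Choose refining finite quantizations of each $\xi_T^n$ that generate its $\sigma$-field. Let $B^{\ell}$ be the superposition of blocks whose source on $A$ is $M$ and whose source on $T$, for $|T|\le k$, is the $\ell$th quantization of $\xi_T^n$. Then $b_{B^\ell}(k)=H(M)$. By martingale convergence, $H(Y'_a|B_a^\ell)\to0$ as $\ell\to\infty$. Equations~\eqref{eq:Fblock} and~\eqref{eq:lip} give
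\[
F_k(Y')\le\kappa^2H(M)=\kappa^2n\gamma+O(1).
\]

Regard $Y^n$ as a system of $N$ components, and couple it with $Y'$ so that they differ with probability $o(1)$. Fano's inequality gives $H(Y_a^n|Y'_a)=o(n)$. By Eq.~\eqref{eq:lip}, $F_k(Y^n)\le\kappa^2n\gamma+o(n)$. Optimizing over $\gamma$ and the model, we obtain
\[
\limsup_{n\to\infty}F_k(Y^n)/n\le\kappa^2W_Y(k).
\]
The theorem follows because $\sum_{k<N}F_k(Y^n)=nS(Y)$.
\end{proof}

\section{Coordination Costs of the Hierarchy}
\label{app:hierarchy}

Lemma~\ref{lem:local} amounts to writing a covariance matrix as a sum of positive semidefinite matrices of small support. Such decompositions are studied under the name of factor width~\cite{boman}, and are linked to latent sources in~\cite{kela}.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $\beta_1,\beta_2\in[0,1]$, let $U(\beta_1,\beta_2)$ be the centered Gaussian family with unit variances in which distinct components of groups $i$ and $j$ have correlation $\sqrt{\beta_i\beta_j}$. We first generate it from sources of size at most $m(\beta_1+\beta_2)+4$. Put
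\[
k_j=1+\lceil(m-1)\beta_j\rceil,\qquad\alpha_j=\frac{k_j}{m},\qquad\beta_j'=\frac{k_j-1}{m-1}.
\]
Then $1\le k_j\le m$, $k_j\le m\beta_j+2$ and $\beta_j\le\beta'_j\le\alpha_j$. Let $\mathcal T$ be the family of sets having exactly $k_j$ members in group $j$, for $j=1,2$. Give each $T\in\mathcal T$ an independent centered Gaussian pair $(\xi_T^1,\xi_T^2)$ with unit variances and correlation $\sqrt{\beta_1'\beta_2'/(\alpha_1\alpha_2)}$. For $a$ in group $j$, form
\[
(\alpha_j|\mathcal T|)^{-1/2}\sum_{T\in\mathcal T,\;T\ni a}\xi_T^j.
\]
A given member of group $j$ lies in a fraction $\alpha_j$ of the sets. A given pair within group $j$ lies in a fraction $\alpha_j\beta_j'$, and a given mixed pair in a fraction $\alpha_1\alpha_2$. So this family is $U(\beta_1',\beta_2')$. Multiply the members of group $j$ by $\sqrt{\beta_j/\beta_j'}$, reading $0/0$ as $1$, and restore unit variance with private noise. The result is $U(\beta_1,\beta_2)$.

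Now write
\[
D^{-1/2}KD^{-1/2}=\begin{pmatrix}q_1&c\\c&q_2\end{pmatrix},\qquad\lambda=\lambda(K).
\]
The family $Z'_{j(a)}+\nu_a$ has correlation $q_j$ within group $j$ and $c$ between groups. The matrix is positive definite, so
\[
\max(q_1,q_2)\le\lambda\le q_1+q_2,\qquad c^2=(\lambda-q_1)(\lambda-q_2).
\]
Hence $\theta=(\lambda-q_2)/q_1$ lies in $[0,1]$. Take independent families $U=U(q_1,\lambda-q_1)$ and $U'=U(0,\lambda)$. Use $U_a$ in the first group and $\sqrt\theta\,U_a+\sqrt{1-\theta}\,U'_a$ in the second. The correlations within the groups are $q_1$ and $\lambda-\theta q_1=q_2$. The correlation between them is $\sqrt{\theta q_1(\lambda-q_1)}=|c|$. Rescaling, and changing the sign of the second group if $c<0$, completes the construction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strict}]
For $t>0$ let
\[
\psi(t)=\min_{0\prec K\preceq K_0}\big[t\,r(K)+J(K)\big].
\]
The minimum is attained, since $J\ge0$ and $r\to\infty$ as $K$ becomes singular. Let $K_t$ be a minimizer. The function $\psi$ is concave, and $r(K_t)$ is a supergradient at $t$. So $r(K_t)=\psi'(t)$ almost everywhere. Since $0\le\psi\le J(K_0)$,
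\[
\int_0^1r(K_t)\,dt\le J(K_0).
\]
It now suffices to show that $\rho(t)\le r(K_t)$ for $0<t<1$, with strict inequality for $\frac12<t<1$.

Fix $t\in(0,1)$, and write $K=K_t$, $D=D(K)$ and $\Xi=tK^{-1}-D^{-1}$. The derivative of $t\,r+J$ in a direction $\dot K$ is $-\frac12\tr(\Xi\dot K)$. Every direction $\dot K\preceq0$ is feasible, so $\Xi\succeq0$. Equivalently $K\preceq tD$, that is, $\lambda(K)\le t$. This proves $\rho(t)\le r(K_t)$.

It also shows that $\Delta=K_0-K$ is nonzero, because $\lambda(K_0)=1$. Both directions $\pm\Delta$ are feasible, so $\tr(\Xi\Delta)=0$. As both matrices are positive semidefinite, $\Xi\Delta=0$.

Now suppose $t>\frac12$. If $\Xi=0$, then $K=tD$ and $K_{22}=t/(1-t)>1$, contradicting $K\preceq K_0$. So $\Xi$ and $\Delta$ both have rank one. Write $\Delta=vv^{\mathsf T}$ and $x=K^{-1}v$. The equation $\Xi v=0$ says that
\begin{equation}
\label{eq:eigen}
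v=Kx=tDx.
\end{equation}
Thus $\lambda(K)=t$, and this eigenvalue is simple because $K\ne tD$.

For small $\eta\in\mathbb R^2$, the matrix $K_0-(v+\eta)(v+\eta)^{\mathsf T}$ is feasible. To first order $K$ changes by $\dot K=-v\eta^{\mathsf T}-\eta v^{\mathsf T}$, and $D$ changes by the diagonal part $\dot D$ of $\dot K$. The first-order changes of $r$ and $\lambda$ are
\begin{align*}
\dot r&=-\tfrac12\tr(K^{-1}\dot K)=x\cdot\eta,\\
\dot\lambda&=\frac{x^{\mathsf T}(\dot K-t\dot D)x}{x^{\mathsf T}Dx}
=\frac{-2(x\cdot v)(x\cdot\eta)+2t\sum_jx_j^2v_j\eta_j}{x^{\mathsf T}Dx}.
\end{align*}
These two linear forms in $\eta$ are independent unless
\begin{equation}
x_1x_2\,(x_1v_1-x_2v_2)=0.
\end{equation}
We exclude both ways in which this could happen.

If $x_j=0$ for some $j$, the other coordinate of $x$ is nonzero. Equation~\eqref{eq:eigen} gives $v_j=0$ and then $K_{12}=0$. So $K_0=K+vv^{\mathsf T}$ is diagonal, which is false.

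If $x_1v_1=x_2v_2$, the two expressions for $v$ in Eq.~\eqref{eq:eigen} give
\[
K_{11}x_1^2=K_{22}x_2^2,\qquad(1+K_{11})x_1^2=(1+K_{22})x_2^2.
\]
It follows in turn that $x_1^2=x_2^2\neq0$, that $K_{11}=K_{22}$, and that $v_1^2=v_2^2$. So $K_0$ has equal diagonal entries, which is false.

The forms are therefore independent, and a suitable small $\eta$ strictly decreases both $r$ and $\lambda$. Hence $\rho(t)<r(K_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deficit}]
Define $\delta>0$ by $3\delta=J(K_0)-\int_0^1\rho$. With $\nu$ an independent standard Gaussian, $J(K_0)=\sum_jI(Z_j;Z_j+\nu)$. Mutual information is approached under refining quantizations, so there is a map $q$ from $\mathbb R$ to a finite set $\mathcal Y$ with
\[
\sum_{j=1}^2I\big(Z_j;q(Z_j+\nu)\big)\ge J(K_0)-\delta.
\]
Let $m=\lfloor N/2\rfloor$ and $Y_a=q(X_a)$, with $X$ as in Eq.~\eqref{eq:hierarchy}. Append a constant component if $N$ is odd. We have
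\[
I(Z;Y)\le\ell_m:=\tfrac12\log\det(\mathrm{Id}+mK_0)=O(\log m).
\]
The components are independent given $Z$, so
\[
S(Y)-H(Y)=\sum_aI(Z;Y_a)-I(Z;Y)\ge m\big(J(K_0)-\delta\big)-\ell_m.
\]

We know that $W_Y(0)=H(Y)$. Taking $d=Z$ gives $W_Y(k)\le\ell_m$ for $1\le k\le4$. For $i\ge1$, Lemma~\ref{lem:local} and the bound $I(d;Y)\le I(d;Z)=r(K)$ give $W_Y(i+4)\le\rho(i/m)$; when $i\ge m$ we use $K=K_0$. Since $\rho$ is nonincreasing, $\sum_{i\ge1}\rho(i/m)\le m\int_0^1\rho$. Altogether,
\[
S(Y)-\sum_{k<N}W_Y(k)\ge2m\delta-5\ell_m\ge m\delta
\]
for all large $m$. As $S(Y)\le2m\log|\mathcal Y|$, we may take $\epsilon=\delta/(2\log|\mathcal Y|)$.
\end{proof}

\section{Properties of the Descriptor and Screening Profiles}
\label{app:GR}

By Carath\'eodory's theorem, descriptors on a bounded alphabet realize all pairs $(I(d;X),S(X|d))$. The set of these pairs is therefore compact. It follows that the minimum defining $\Psi_X(s)$ is attained, and that the right derivative $G_X(s)$ is the least cost of a minimizer. We have $0\le\Psi_X(s)\le sH(X)$. Also $\Psi_X(s)=S(X)$ for $s\ge N$, since $I(d;X_a)\le I(d;X)$. Hence $G_X$ is nonincreasing and right-continuous, and it satisfies conservation. The function $R_X$ is nonincreasing by definition.

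\begin{lemma}
\label{lem:Rmono}
If $X$ matches $Y$, then $R_X\ge R_Y$.
\end{lemma}

\begin{proof}
Let $d$ screen $X$ at scale $s$. Given $d'$ jointly distributed with $(Y,d)$, make it conditionally independent of $X$ given $(Y,d)$. Then
\[
\sum_aI(d';Y_a|d)\le\sum_aI(d';X_a|d)\le s\,I(d';X|d)=s\,I(d';Y|d).
\]
So $d$ screens $Y$, and $I(d;Y)\le I(d;X)$.
\end{proof}

\begin{lemma}
\label{lem:compare}
For $0<s<t$, we have $R_X(s)\le G_X(s)$ and $\Psi_X(t)-\Psi_X(s)\le tR_X(s)$.
\end{lemma}

\begin{proof}
Comparing a minimizer $d$ at price $s$ with the descriptor $(d,d')$ gives exactly Eq.~\eqref{eq:screen}. So every minimizer screens $X$, which proves the first claim.

For the second, let $d$ screen $X$ at scale $s$. Let $d'$ be a minimizer at price $s$, conditionally independent of $d$ given $X$. Then $I(d';X|d)\le I(d';X)$, and so
\[
S(X|d)=S(X|d,d')+\sum_aI(d';X_a|d)\le S(X|d')+s\,I(d';X)=\Psi_X(s).
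\]
Hence $\Psi_X(t)\le t\,I(d;X)+\Psi_X(s)$. Now take the infimum over $d$.
\end{proof}

The next lemma computes both profiles when the large-scale information can be extracted component by component.

\begin{lemma}
\label{lem:exact}
Let $L$ be right-continuous with $\int_0^\infty L=S(X)$. Suppose that for each $s>0$ there are $s'>s$ and a system $Y$ matched by $X$ such that $H(Y)=L(s)$ and
\begin{equation}
\label{eq:rigid}
S(Y|d)\ge s'H(Y|d)\qquad\text{for every descriptor }d.
\end{equation}
Then $R_X=G_X=L$.
\end{lemma}

\begin{proof}
If $d$ screens $Y$ at scale $s$, taking $d'=Y$ gives $S(Y|d)\le sH(Y|d)$. With Eq.~\eqref{eq:rigid} this forces $H(Y|d)=0$. So $R_Y(s)=H(Y)$, and the two preceding lemmas give $L\le R_X\le G_X$. The outer two functions are right-continuous and have the same finite integral, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GR}]
For a superposition of blocks $B$, let $Y$ retain the sources with $|T|>s$. Each of these occurs in at least $s'=\lfloor s\rfloor+1$ components. Shearer's inequality~\cite{shearer} says that if subfamilies of a family of random variables cover each variable at least $s'$ times, their entropies sum to at least $s'$ times the joint entropy. Applied conditionally on $d$, it gives Eq.~\eqref{eq:rigid}. Since $\int b_B=S(B)$, Lemma~\ref{lem:exact} shows that both profiles are calibrated.

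Lemma~\ref{lem:Rmono} is requisite variety for $R$. Lemma~\ref{lem:compare} gives $\int R_X\le\int G_X=S(X)$. It also gives
\[
e\int_0^\infty R_X(s)\,ds\ge\int_0^\infty\frac{\Psi_X(es)-\Psi_X(s)}{s}\,ds
=\int_0^\infty G_X(u)\int_{u/e}^u\frac{ds}{s}\,du=S(X).
\]
Finally, if $X$ matches $Y$, the concavity of $\Psi_Y$ and the same two lemmas give
\[
(t-s)G_Y(t)\le\Psi_Y(t)-\Psi_Y(s)\le tR_Y(s)\le tR_X(s)\le tG_X(s).\qedhere
\]
\end{proof}

\section{Properties of the Sampling Profile}
\label{app:E}

The monotonicity of dual total correlation is known (see~\cite{austin}), and its dependence on subsystem size is studied in~\cite{olbrich}. Alhejji and Smith~\cite{alhejji} determined, for each fixed $N$, the symmetric linear entropy formulas that are monotone under local channels. We borrow their use of secret sharing as a test of monotonicity.

\begin{proof}[Proof of Theorem~\ref{thm:E}]
For any $a\in V$,
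\[
\DTC(X_V)=H(X_{V\setminus a})-\sum_{c\in V\setminus a}H(X_c|X_{V\setminus c}).
\]
Replacing $X_a$ by a function of itself cannot increase this expression. Doing so for one component at a time proves requisite variety. Comparison with a constant system shows that $E_X\ge0$.

The polynomial $h(p)=\Ex H(X_{V_p})$ has derivative $h'(p)=\sum_a\Ex H(X_a|X_{V_p\setminus a})$. Hence $\Ex\,\DTC(X_{V_p})=h(p)-ph'(p)$. At $p=1/s$ this is the derivative of $s\,h(1/s)$. Since $h(1)=H(X)$,
\[
\int_0^sE_X=s\,h(1/s)\qquad(s\ge1).
\]
As $s\to\infty$ this tends to $h'(0)=S(X)$, which proves conservation.

For $s\ge1$, a source of size $k$ contributes $s\big(1-(1-1/s)^k\big)$ times its entropy to $\int_0^sE_B$. It contributes $\min(s,k)$ times its entropy to $\int_0^sb_B$. The claimed bounds follow from
\[
(1-1/e)\min(1,k/s)\le1-e^{-k/s}\le1-(1-1/s)^k\le\min(1,k/s).
\]
For $s<1$ the two integrals are equal.
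\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Put $F(X)=\int_\Omega C_X$. On blocks of size $k$, $F$ is a nonnegative additive function of the entropy of the source. It therefore equals that entropy times a constant $f(k)\ge0$.

For any $X$, let $I_X(T)$ be the information in the irreducible dependency that includes exactly the components in $T$~\cite{asb}. These are the unique numbers with $H(X_V)=\sum_{T\cap V\ne\emptyset}I_X(T)$ for all $V$. Superpose on $X$ a block of entropy $-I_X(T)$ for each $T$ with $I_X(T)<0$. The result has the same entropies as the superposition of blocks with entropies $\max(I_X(T),0)$. Additivity then gives
\begin{equation}
\label{eq:linear}
F(X)=\sum_Tf(|T|)\,I_X(T).
\end{equation}

In the same way $H(X)=\sum_TI_X(T)$, and
\[
\Pi_X(p):=p^{-2}\,\Ex\,\DTC(X_{V_p})=\sum_Tg_{|T|}(p)\,I_X(T),
\]
where $g_k(p)=p^{-2}\Pr[\mathrm{Bin}(k,p)\ge2]$. These polynomials satisfy $g_1=0$ and $g_{k+2}-g_{k+1}=(k+1)(1-p)^k$. Define a linear functional $\mathcal L$ on polynomials by
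\[
\mathcal L\big[(1-p)^k\big]=\frac{f(k+2)-f(k+1)}{k+1},\qquad k\ge0.
\]
Then $f(k)=f(1)+\mathcal L[g_k]$, and Eq.~\eqref{eq:linear} becomes
\begin{equation}
\label{eq:rep}
F(X)=f(1)H(X)+\mathcal L[\Pi_X].
\end{equation}

Fix $1\le r\le n$. Let $X$ consist of the values, at $n+1$ distinct points of a finite field $\mathbb F$, of a uniformly random polynomial of degree less than $r$. Then $\DTC(X_V)$ is $r\log|\mathbb F|$ if $|V|>r$, and zero otherwise. Let $Y$ be obtained by making the last component constant. Then $H(Y)=H(X)$ and
\[
\Pi_X(p)-\Pi_Y(p)=r\log|\mathbb F|\binom nr\,p^{r-1}(1-p)^{n-r}.
\]
Requisite variety thus gives $\mathcal L[p^i(1-p)^j]\ge0$ for all $i,j\ge0$. By Hausdorff's moment theorem~\cite[Sec.~VII.3]{feller}, a functional with this property is integration against a unique finite positive measure $\mu$ on $[0,1]$.

Apply the same argument to the complement of $\Omega$, obtaining $\bar f$ and $\bar\mu$. Conservation gives $f(k)+\bar f(k)=k$. So $f(1)\le1$, and $\mu+\bar\mu$ integrates $(1-p)^k$ to $1/(k+1)$ for every $k$. Hence $\mu+\bar\mu$ is Lebesgue measure, and $\mu$ has a density $w$ with values in $[0,1]$. Set $w_\Omega(s)=f(1)$ for $s<1$ and $w_\Omega(s)=w(1/s)$ for $s\ge1$. The substitution $s=1/p$ turns Eq.~\eqref{eq:rep} into the required identity.
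\end{proof}

\section{Proofs for the Special Classes}
\label{app:special}

The subgroups used below form a filtration of Harder--Narasimhan type~\cite{hn}. The reduction from distributions to subgroups is the Brascamp--Lieb inequality for finite abelian groups~\cite{christ}. We include a short proof of it by a doubling argument in the style of~\cite{geng}.

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Let $X$ be uniform on the subgroup $\Gamma$ of $\prod_a\Gamma_a$. For a subgroup $\Lambda$ of $\Gamma$, let $\Lambda_a$ be its projection to $\Gamma_a$. Define
\[
\phi(s)=\min_{\Lambda}\Big[s\log|\Gamma/\Lambda|+\sum_a\log|\Lambda_a|\Big].
\]
This piecewise linear function vanishes at $0$ and equals $S(X)$ for large $s$. Its right derivative $L$ therefore has integral $S(X)$.

Given $s$, choose $s'>s$ and a subgroup $\Lambda$ that attains the minimum throughout $[s,s']$. Then $L(s)=\log|\Gamma/\Lambda|$. Let $\pi_a:\Gamma/\Lambda\to\Gamma_a/\Lambda_a$ be the induced homomorphisms. For a random element $Z$ of $\Gamma/\Lambda$ put
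\[
\Phi(Z)=s'H(Z)-\sum_aH(\pi_aZ).
\]
Comparing $\Lambda$ with the subgroups that contain it, at price $s'$, shows that $\Phi(Z)\le0$ whenever $Z$ is uniform on a coset of a subgroup.

We claim that $\Phi(Z)\le0$ always. Among the maximizers of $\Phi$, choose $Z$ with the greatest entropy. Let $Z_1,Z_2$ be independent copies of it, and let $\Sigma=Z_1+Z_2$. Then
\[
H(\Sigma)+H(Z_1|\Sigma)=2H(Z),\qquad H(\pi_a\Sigma)+H(\pi_aZ_1|\Sigma)\le2H(\pi_aZ).
\]
So $\Phi(\Sigma)$, plus the average of $\Phi$ over the conditional laws of $Z_1$ given $\Sigma$, is at least $2\Phi(Z)$. Hence $\Sigma$ is also a maximizer, and $H(\Sigma)\le H(Z)=H(\Sigma|Z_2)$. Thus $\Sigma$ is independent of $Z_2$. This means that the law of $Z$ is invariant under translation by differences of points of its support. It is therefore uniform on a coset, and the claim follows.

Let $\bar X$ be the class of $X$ in $\Gamma/\Lambda$, and let $Y_a=\pi_a\bar X$, which is a function of $X_a$. The claim, applied conditionally on $d$, gives $S(Y|d)\ge s'H(\bar X|d)$. Taking $d=Y$ shows that $Y$ determines $\bar X$. So $H(Y)=L(s)$ and Eq.~\eqref{eq:rigid} holds. Lemma~\ref{lem:exact} gives $G_X=R_X$. The three laws on the stated class now follow from Theorem~\ref{thm:GR}.
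\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The profile is the average of $G_X$ over the intervals $[k,k+1)$, so it inherits conservation and calibration. It vanishes for $s\ge3$. Its three remaining values are
\begin{align*}
\Psi_X(1)&=H(X),\\
\Psi_X(2)-\Psi_X(1)&=\min_d\big[I(d;X)+S(X|d)-H(X|d)\big],\\
\Psi_X(3)-\Psi_X(2)&=\max_d\Big[\sum_aI(d;X_a)-2I(d;X)\Big].
\end{align*}
The first identity holds because $S(X|d)\ge H(X|d)$, with equality at $d=X$. The third uses $\Psi_X(3)=S(X)$.

Suppose that $X$ matches $Y$. Clearly $H(Y)\le H(X)$. In the second line, $S(X|d)-H(X|d)$ is the average relative entropy between the conditional law of $X$ and the product of its marginals. By data processing, neither it nor $I(d;X)$ increases when $X$ is replaced by $Y$. For the third line, take any descriptor $d$ of $Y$ and make it conditionally independent of $X$ given $Y$. Then $I(d;X)=I(d;Y)$ and $I(d;X_a)\ge I(d;Y_a)$. So each of the three values is at least as large for $X$ as for $Y$.
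\end{proof}

\end{document}
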